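# Sharp Rates for the Block Kaczmarz–Motzkin Method: A Quadratic Lower Bound and the Effect of the Mean Shift Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The block Kaczmarz–Motzkin method with mean shift clustering (BKMS) of Liao, Lu, and Yin selects the row cluster with the largest residual and then keeps the rows of that cluster that pass a threshold $\eta$. On a well-conditioned system of order $m$, either rule alone gains a digit in $O(m)$ iterations. We show that their combination can need $\Omega(\eta m^2)$ iterations per digit when $\eta m$ is large, even for condition numbers arbitrarily close to one. For unit rows, and outside some boundary ranges of the parameters, we determine the worst-case convergence rate up to an absolute constant. We also determine the effect of the bandwidth $\delta$ for windowed mean shift with transitive merging. For square matrices of bounded condition number, large $\eta m$, and small $\delta\ge 2/m$, the worst-case number of iterations per digit is $\Theta(\eta m\min\{m,\delta^{-4/3}\})$.

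**Keywords:** consistent linear system; Kaczmarz–Motzkin; mean shift clustering; lower bound

**MSC:** 65F10; 65Y20; 15A06

## 1. Introduction

Consider a consistent system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

with least-norm solution $x_*=A^\dagger b$. Methods of Kaczmarz type approach $x_*$ by projecting the iterate onto the solution set of one or several equations. Strohmer and Vershynin [1] proved that the randomized Kaczmarz method (RK) has the expected convergence factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$. Greedy choices of the row were studied by Bai and Wu [2], De Loera et al. [3], and Nutini et al. [4].

Block methods use several equations at a time. The randomized block method (RBK) of Needell and Tropp [5] samples from a fixed partition of the rows. The maximum residual block method (MRBK) of Sun and Qin [6] takes the block with the largest residual. The greedy block method (GBK) of Niu and Zheng [7] needs no partition and takes all rows whose squared distance from the iterate is at least $\eta$ times the largest one.

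Liao, Lu, and Yin [8] proposed the BKMS method. It partitions the rows by mean shift clustering [9], selects the cluster with the largest residual, and applies the threshold rule inside that cluster. The relative decrease of the squared error guaranteed by their Theorem 1 is proportional to $\eta$ and has $\alpha(m-N_{k-1})$ in its denominator. Here $\alpha$ bounds the cluster sizes and $N_{k-1}$ is the number of rows used in the previous step. This product can be of order $m^2$, whereas the methods above need only $O(m)$ iterations per digit on well-conditioned square systems. One might therefore expect that a better proof would remove a factor $m$. The theoretical effect of the bandwidth $\delta$ was left open in [8].

We know of no earlier lower bound for BKMS. The closest results concern other methods. Tu et al. [10] showed that fixed partitions can be much slower than random blocks in block Gauss–Seidel, using increasingly ill-conditioned matrices. Haddock and Ma [11] noted that greedy selection gains little on two lines in the plane. Yu and Diakonikolas [12] proved tight bounds for the cyclic method.

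This paper shows that the order $m^2$ cannot be improved, and identifies its cause.

- Suppose that the rows have unit norm and form at most $p$ clusters, each with at most $\alpha$ rows and squared spectral norm at most $\beta$. Then BKMS has the convergence factor $1-\sigma_{\min}^2(A)/(p(\beta+\eta\alpha))$ (Theorem 1). This rate is attained up to an absolute constant, over an infinite run, if $p$ exceeds an absolute constant, $2\le\beta\le\alpha$, and $\sigma_{\min}^2(A)/(p\beta)$ is below an absolute constant (Theorem 2).
- When $\eta m$ is large, there are nearly orthogonal matrices and partitions for which BKMS needs $\Omega(\eta m^2)$ iterations per digit (Theorem 3).
- For the mean shift partition specified in Section 2.2, square matrices of bounded condition number, large $\eta m$, and small $\delta\ge2/m$, the worst-case count is $\Theta(\eta m\min\{m,\delta^{-4/3}\})$ per digit (Theorem 4).

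Section 2 recalls the algorithms. Section 3 establishes the sharp rate for a given partition. Section 4 gives the nearly orthogonal examples and treats the bandwidth. Section 5 concludes.

## 2. The Block Kaczmarz–Motzkin Algorithm and Its Variants

The rows of $A$ are denoted by $a_i$ and are assumed to be nonzero, and $A_\tau$ is the submatrix with rows in $\tau$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The smallest positive singular value is $\sigma_{\min}(A)$, and $\operatorname{cond}(A)=\|A\|/\sigma_{\min}(A)$. The error is $e_k=x_k-x_*$. Every $e_0\in\operatorname{range}(A^T)$ arises from $x_0=0$ and $b=-Ae_0$, so our examples specify $e_0$ instead of $b$.

### 2.1. The BKMS Algorithm

**Algorithm 1** (BKMS [8] on a given partition).

**Input:** $A$, $b$, $x_0\in\operatorname{range}(A^T)$, $\eta\in(0,1]$, and a partition $\mathcal T$ of the rows into $p$ clusters.

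For $k=0,1,\dots$:

1. Compute $r=b-Ax_k$ and choose $\tau\in\mathcal T$ maximizing $\|r_\tau\|$.
2. Put $M=\max_{i\in\tau}|r_i|/\|a_i\|$ and $J=\{i\in\tau: r_i^2\ge\eta M^2\|a_i\|^2\}$.
3. Set $x_{k+1}=x_k+A_J^\dagger r_J$.

Thus $e_{k+1}=e_k-\Pi_Je_k$, where $\Pi_J$ is the orthogonal projector onto the span of the rows in $J$. The selection is unchanged when $e_k$ is multiplied by a nonzero scalar.

### 2.2. The Mean Shift Partition

**Algorithm 2** (Mean shift partition with bandwidth $\delta\in(0,1]$).

1. Choose a row $a_I$ of largest norm and put $\mu_i=|\langle a_i,a_I\rangle|/(\|a_i\|\|a_I\|)$ for all $i$.
2. Give row $i$ the data point $(F(i),\mu_i)$, where $F$ is the nondecreasing affine map of $[1,m]$ onto $[\min\mu_i,\max\mu_i]$.
3. Start a center at each data point. Repeatedly replace it by the mean of the data points at distance less than $\delta/2$ from it, weighted by a positive function of that distance. Stop after finitely many steps.
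4. Join two rows if their final centers are at distance less than $\delta$. The clusters are the connected components.

**Remark 1.** The description in [8] admits more than one reading. We use the window of radius $\delta/2$ from its verbal description, include the value $\mu_I=1$, and merge transitively. The weight function and the stopping rule are arbitrary. Only Section 4.2 depends on these conventions.

### 2.3. The MRBK, RBK, and GBK Algorithms

MRBK is Algorithm 1 with $J=\tau$. RBK also takes $J=\tau$, but draws $\tau$ uniformly at random. GBK is Algorithm 1 with $p=1$. The following known bounds are used only for comparison.

**Lemma 1** ([1,5,6]). *Let (1) be consistent, let $A$ have full column rank, and let $\|A_\tau\|^2\le\beta$ for all $\tau\in\mathcal T$. Then MRBK satisfies*

$$\|e_k\|^2\le\Big(1-\frac{\sigma_{\min}^2(A)}{p\beta}\Big)^k\|e_0\|^2 .$$

*RBK satisfies this bound in expectation, and so does RK with $\|A\|_F^2$ in place of $p\beta$.*

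## 3. The Sharp Convergence Rate for a Given Partition

### 3.1. The Upper Bound

The following proof refines the standard projection argument of [5–8] by estimating the selected and the unselected rows separately.

**Theorem 1.** *Let (1) be consistent and put $\Gamma_\tau=\|A_\tau\|^2+\eta\|A_\tau\|_F^2$. Algorithm 1 satisfies*

$$\|e_{k+1}\|^2\le\Big(1-\frac{\sigma_{\min}^2(A)}{p\max_\tau\Gamma_\tau}\Big)\|e_k\|^2 . \tag{2}$$

*If step 1 maximizes $\|r_\tau\|^2/\Gamma_\tau$ instead, then (2) holds with $\sum_\tau\Gamma_\tau$ in place of $p\max_\tau\Gamma_\tau$.*

**Proof.** Let $\Delta=\|\Pi_Je_k\|^2=\|e_k\|^2-\|e_{k+1}\|^2$. Since $r_J=-A_J\Pi_Je_k$, we have $\|r_J\|^2\le\|A_\tau\|^2\Delta$. A row attaining $M$ lies in $J$, so $M^2\le\Delta$. Hence

$$\|r_\tau\|^2\le\|r_J\|^2+\eta M^2\|A_\tau\|_F^2\le\Gamma_\tau\Delta .$$

The original rule gives $\|r_\tau\|^2\ge\|r\|^2/p$. The weighted rule gives $\|r_\tau\|^2/\Gamma_\tau\ge\|r\|^2/\sum_{\tau'}\Gamma_{\tau'}$. Finally, $\|r\|\ge\sigma_{\min}(A)\|e_k\|$ because $e_k\in\operatorname{range}(A^T)$. ∎

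The weighted rule is a block analogue of the passage from maximum residual to maximum distance in [4].

### 3.2. A Slowly Convergent System

We call a matrix, together with a partition and an initial error $e_0\ne0$, **$\Lambda$-slow** if Algorithm 1 satisfies

$$\|e_k\|^2\ge\tfrac12\exp(-\Lambda k)\,\|e_0\|^2\qquad\text{for all }k\ge0,$$

however ties are broken.

Our example has one large cluster and $P$ singleton clusters. In the large cluster, one large residual entry, called a spike, sets the threshold so that only one thin layer of other rows passes it. The projection removes that layer and creates the next spike. After $N-1$ such steps a singleton is selected, and its projection reloads the whole large cluster. A single pass through the singletons therefore takes $PN$ iterations.

**Lemma 2.** *Let $\eta\in(0,1]$, $0<\varepsilon\le1/20$, and $\varepsilon\le q<1$. Let $N\ge2$ be a power of two, and let $P$ be an even integer with $\varepsilon^{-4}\le P\le N/\eta$. There are a nonsingular square matrix $A$ with unit rows, a partition, and an initial error with the following properties.*

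*(a) The partition consists of $P$ singletons and one cluster with at most $10N/(\varepsilon^4\eta)$ rows and squared spectral norm at most $2$.*

*(b) $\sigma_{\min}^2(A)\ge(1-q)/9$. If $q=\varepsilon$, all singular values of $A$ lie in $[1-6\varepsilon,1+6\varepsilon]$.*

*(c) The system is $\Lambda$-slow with $\Lambda=2\ln(1/q)/(PN)$.*

**Proof.** *Step 1: the large cluster.* Let $d$ be the least power of two with $d\ge1/(\varepsilon^2\eta)$, and put

$$\lambda=2^{-1/N},\qquad \omega=\max\{\sqrt\eta,\sqrt\lambda\},\qquad g=\frac{\omega\lambda}{\sqrt{\eta d}}\le\varepsilon,\qquad \gamma=\sqrt{1-g^2}.$$

Let $E$ be a Euclidean space with the orthonormal basis

$$f_{l,i},\ z_{l,i}\quad(0\le l<N,\ 0\le i<d),\qquad y_i\quad(1\le i\le4Nd\lceil\varepsilon^{-2}\rceil).$$

Let $H^{(d)}$ and $H^{(N)}$ be Hadamard matrices of orders $d$ and $N$, indexed from zero. For $0\le\nu<d$ define

$$u_{l,\nu}=\frac1{\sqrt d}\sum_iH^{(d)}_{\nu i}f_{l,i},\qquad s_{l,\nu}=g\,u_{l,\nu}+\gamma\,z_{l,\nu}.$$

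Let $B$ be the square matrix whose rows are all $f_{l,i}$, $s_{l,\nu}$, and $y_i$. These are unit vectors, and their number is at most $5Nd/\varepsilon^2\le10N/(\varepsilon^4\eta)$. The only nonzero off-diagonal blocks of $BB^T$ are $gH^{(d)}/\sqrt d$ and its transpose, one pair for each $l$. Hence the eigenvalues of $BB^T$ lie in $[1-\varepsilon,1+\varepsilon]$.

*Step 2: one round in the large cluster.* Write each $j\in\{0,\dots,P-1\}$ as $j=\nu+dh$ with $0\le\nu<d$. Then $0\le h<N$, because $P\le Nd$. Indices $j$ are extended with period $P$. Since $P$ and $d$ are even, $j$ and $j+1$ always have different values of $\nu$.

Let $u_l^j,z_l^j,s_l^j$ be the vectors $u_{l,\nu},z_{l,\nu},s_{l,\nu}$ multiplied by the sign $H^{(N)}_{hl}$, and put $\varphi_l^j=u_l^j-(g/\gamma)z_l^j$. With indices suppressed,

$$\langle u,\varphi\rangle=1,\qquad\langle s,\varphi\rangle=0,\qquad\langle s,u\rangle=g,\qquad\varphi-u+gs=g^2\varphi . \tag{3}$$

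Let $y=\frac1{2\sqrt d}\sum_iy_i$, so that $\|y\|^2\ge N/\varepsilon^2$. For $0\le t\le N-1$ define

$$Z_{j,t}=g^2\sum_{l<t}\lambda^l\varphi_l^j+\lambda^t(\varphi_t^j-u_t^j)+\sum_{l>t}\lambda^l\varphi_l^j,\qquad X_{j,t}=y+Z_{j,t}.$$

By (3), the nonzero entries of $BX_{j,t}$ have the following absolute values.

| Row | $s_{t,\nu}$ | $f_{l,i}$, $l>t$ | $f_{l,i}$, $l<t$ | $y_i$ |
|---|---|---|---|---|
| Absolute value | $g\lambda^t$ | $\lambda^l/\sqrt d$ | $g^2\lambda^l/\sqrt d$ | $1/(2\sqrt d)$ |

Let $t\le N-2$. Since $\omega\ge\sqrt\eta$, the largest entry is $g\lambda^t$. The threshold in step 2 of Algorithm 1 is therefore $\sqrt\eta\,g\lambda^t=\omega\lambda^{t+1}/\sqrt d$. We have

$$\lambda^{t+1}\ge\omega\lambda^{t+1}>\lambda^{t+2}\ge\tfrac12>g^2 .$$

Thus $J$ consists exactly of $s_{t,\nu}$ and the $d$ rows $f_{t+1,i}$. These rows are orthonormal, so (3) gives

$$X_{j,t}-\Pi_JX_{j,t}=X_{j,t}+g\lambda^ts_t^j-\lambda^{t+1}u_{t+1}^j=X_{j,t+1}. \tag{4}$$

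The number $R_t=\|BX_{j,t}\|$ does not depend on $j$, and the table shows that

$$R_t^2-R_{t+1}^2=(1-g^2)(g^2\lambda^{2t}+\lambda^{2t+2})\ge\tfrac15 .$$

Define $L>0$ by $L^2=R_{N-1}^2+\frac1{10}$. Then $L>\|y\|\ge\sqrt N/\varepsilon$, and

$$R_{N-1}<L,\qquad R_t^2\ge L^2+\frac{N-1-t}{10}\quad(t\le N-2). \tag{5}$$

*Step 3: the reloading vectors.* Put $\rho=q^{1/P}$. Since $1-\rho\le\ln(1/\varepsilon)/P\le1/(2\varepsilon P)$,

$$1-\rho\le\varepsilon^3/2,\qquad\sqrt P\,(1-\rho)\le\varepsilon/2 . \tag{6}$$

Define

$$w_j=\frac{X_{j,N-1}-\rho X_{j+1,0}}{L}=\frac{(1-\rho)y+Z_{j,N-1}-\rho Z_{j+1,0}}{L}. \tag{7}$$

The three terms in the last numerator are pairwise orthogonal, and their norms do not depend on $j$. Hence $w:=\|w_j\|$ and $\chi:=\langle w_j,X_{j,N-1}\rangle/L\ge0$ do not depend on $j$.

For fixed $t$ we can write $Z_{j,t}=\sum_lH^{(N)}_{hl}\psi_{l,\nu}$, where the vectors $\psi_{l,\nu}$ are pairwise orthogonal and have norm at most $1/\gamma\le1.01$. The coefficient vectors for $j=0,\dots,P-1$ are distinct rows of $H^{(N)}\otimes I_d$. So the matrix with rows $Z_{0,t},\dots,Z_{P-1,t}$ has spectral norm at most $1.01\sqrt N\le1.01\,\varepsilon L$.

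Let $W$ have the rows $w_0,\dots,w_{P-1}$. The last estimate, (6), and (7) give, for all $i,j,t$,

$$w\le\|W\|\le3\varepsilon,\qquad|\langle w_i,X_{j,t}\rangle|\le\frac{(1-\rho)\|y\|^2+2(1.01\,\varepsilon L)^2}{L}\le3\varepsilon^2L . \tag{8}$$

In particular, $\chi\le3\varepsilon^2$.

For $i=j$ we need a finer estimate. By (4) and (7),

$$L\langle w_j,X_{j,t}-X_{j,t+1}\rangle=\langle Z_{j,N-1},\,\lambda^{t+1}u_{t+1}^j-g\lambda^ts_t^j\rangle .$$

By (3), the right side is $g^2\lambda^{2t+2}$ for $t<N-2$ and zero for $t=N-2$. Summation gives

$$\langle w_j,X_{j,t}\rangle=\chi L+D_t,\qquad0\le D_t\le g^2(N-1-t)/L . \tag{9}$$

*Step 4: the singletons.* Put

$$\xi=\rho\,\frac{q+\chi(1-q)-w^2}{\rho^2+q},\qquad\theta=1-\chi-\frac\xi\rho .$$

Direct substitution shows that

$$(1-q)\theta=1-w^2-\xi(\rho+\rho^{-1}). \tag{10}$$

By (6), $\rho^2\ge1-\varepsilon^3$, so $1\le\rho^2+q\le2$. By (8), the numerator of the fraction defining $\xi$ lies between $\varepsilon/2$ and $q+3\varepsilon^2$. Therefore

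$$\frac\varepsilon4\le\frac\xi\rho\le\min\{q+3\varepsilon^2,\ 0.51\},\qquad\frac25\le\theta\le1-\frac\varepsilon4 . \tag{11}$$

Let $S$ be the cyclic shift matrix of order $P$, and let $V=(1-w^2)I-\xi(S+S^T)$. By (10) and (11), the eigenvalues of $V$ are at least

$$1-w^2-2\xi\ge(1-q)\theta\ge\tfrac25(1-q).$$

Let $v_0,\dots,v_{P-1}$ be the rows of $V^{1/2}$, and define

$$A=\begin{pmatrix}B&0\\W&V^{1/2}\end{pmatrix}.$$

The upper rows form the large cluster. Each lower row $(w_j,v_j)$ has unit norm and forms a singleton. This proves (a).

From the inverse of a block triangular matrix,

$$\|A^{-1}\|\le\|B^{-1}\|+\|V^{-1/2}\|\big(1+\|W\|\|B^{-1}\|\big)\le1.03+1.16\sqrt{\frac{5}{2(1-q)}}\le\frac3{\sqrt{1-q}} .$$

If $q=\varepsilon$, then $\|V-I\|\le w^2+2\xi\le3\varepsilon$. The singular values of both diagonal blocks are then within $3\varepsilon$ of one, and $\|W\|\le3\varepsilon$. This proves (b).

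*Step 5: the iterates.* Let $Y_j=L\sum_{i\ge0}\rho^iv_{j+i}$, so that $Y_j-Lv_j=\rho Y_{j+1}$. Summing over periods and using (10), we obtain

$$\frac{\langle v_{j+i},Y_j\rangle}{L}=\frac1{1-q}\sum_{i'=0}^{P-1}V_{ii'}\rho^{i'}=\begin{cases}\theta+\xi/\rho=1-\chi,&i=0,\\ \theta\rho^i,&1\le i\le P-2,\\ \theta\rho^{P-1}-\xi,&i=P-1.\end{cases} \tag{12}$$

Take $e_0=(X_{0,0},Y_0)$. We claim that

$$e_{jN+t}=\rho^j(X_{j,t},Y_j)\qquad(j\ge0,\ 0\le t\le N-1). \tag{13}$$

To prove this by induction, consider the residuals at the error $(X_{j,t},Y_j)$.

- The large cluster has residual norm $R_t$.
- By (9) and (12), singleton $j$ has residual norm $L+D_t\ge L$.
- By (8), (11), and (12), every other singleton has residual norm at most $(1-\varepsilon/4+3\varepsilon^2)L<L$.

Let $t\le N-2$. Since $D_t\le L$, (5) and (9) give

$$(L+D_t)^2\le L^2+3g^2(N-1-t)<R_t^2 .$$

So the large cluster is selected, and by (4) the next error is $(X_{j,t+1},Y_j)$.

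Let $t=N-1$. Then $D_t=0$ and $R_t<L$, so singleton $j$ is selected. Its inner product with the error is $L$, and the next error is

$$(X_{j,N-1}-Lw_j,\ Y_j-Lv_j)=\rho\,(X_{j+1,0},Y_{j+1}).$$

This proves (13), and no tie between clusters occurs.

The norm of $X_{j,0}$ does not depend on $j$, and neither does that of $Y_j$, because $V$ is circulant. Hence $\|e_{jN}\|=\rho^j\|e_0\|$. The error norm never increases, so

$$\|e_k\|^2\ge\rho^{2+2k/N}\|e_0\|^2\ge\tfrac12\,q^{2k/(PN)}\|e_0\|^2 .$$

This proves (c). ∎

**Remark 2.** Equation (13) gives $e_{k+PN}=qe_k$ for every $k$, so the slow phase never ends. If $\eta<1$, all inequalities that determine the selected rows are strict. For any fixed number of iterations, the same rows are then selected throughout a neighborhood of $e_0$.

### 3.3. Sharpness of the Rate

For unit rows, $|\tau|\le\alpha$ and $\|A_\tau\|^2\le\beta$ imply $\Gamma_\tau\le\beta+\eta\alpha$. The resulting form of (2) is optimal in all five parameters at once.

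**Theorem 2.** *There are absolute constants $p_0,c_0,C_0>0$ with the following property. Let*

$$\eta\in(0,1],\qquad p\ge p_0,\qquad2\le\beta\le\alpha,\qquad0<\sigma^2\le c_0p\beta .$$

*Then there is a matrix with unit rows and $\sigma_{\min}(A)\ge\sigma$, and a partition into at most $p$ clusters with $|\tau|\le\alpha$ and $\|A_\tau\|^2\le\beta$, such that for some $e_0\neq0$ and all $k\ge0$,*

$$\frac12\exp\Big(-\frac{C_0\,\sigma^2k}{p(\beta+\eta\alpha)}\Big)\le\frac{\|e_k\|^2}{\|e_0\|^2}\le\exp\Big(-\frac{\sigma^2k}{p(\beta+\eta\alpha)}\Big).$$

*The upper bound holds for every consistent system and partition with these parameters.*

**Proof.** The upper bound follows from Theorem 1. For the lower bound we use three operations on a $\Lambda$-slow system.

1. *Take the direct sum of $n_0$ copies.* A cluster with the largest residual overall has the largest residual in its own copy, so each copy follows Algorithm 1. If copy $i$ has received $k_i$ of the first $k$ steps, convexity gives $n_0^{-1}\sum_i\exp(-\Lambda k_i)\ge\exp(-\Lambda k/n_0)$. The sum is therefore $(\Lambda/n_0)$-slow.
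2. *Repeat every row $n_1$ times inside its cluster.* The iterates are unchanged, while $|\tau|$, $\|A_\tau\|^2$, and $\sigma_{\min}^2$ are multiplied by $n_1$.
3. *Repeat every cluster $n_2$ times.* The iterates are unchanged, while the number of clusters and $\sigma_{\min}^2$ are multiplied by $n_2$.

Fix $\varepsilon=1/20$ and $p_0=\varepsilon^{-4}+1$. Let $p'\ge p_0$, $\alpha'\ge1$, and $0<\sigma'^2\le1/18$ be real numbers. We first construct a system with unit rows and $\sigma_{\min}\ge\sigma'$, with at most $p'$ clusters of size at most $\alpha'$ and squared norm at most $2$, that is $\Lambda$-slow for

$$\Lambda=O\Big(\frac{\sigma'^2}{p'(1+\eta\alpha')}\Big). \tag{14}$$

Suppose that $\eta\alpha'\ge20\varepsilon^{-8}$. Let $N$ be the largest power of two not exceeding $\varepsilon^4\eta\alpha'/10$, so that $N\ge\varepsilon^{-4}$. Let $P$ be the largest even integer not exceeding $\min\{p'-1,N/\eta\}$, so that $P\ge\varepsilon^{-4}$. Apply Lemma 2 with $q=1-9\sigma'^2\ge1/2$ and take the direct sum of $n_0=\lfloor p'/(P+1)\rfloor$ copies. Since $n_0P\ge p'/4$ and $\ln(1/q)\le18\sigma'^2$, we obtain $\Lambda\le144\sigma'^2/(p'N)$. This gives (14).

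Suppose that $\eta\alpha'<20\varepsilon^{-8}$. Here the two-line example mentioned in [11] suffices. Take two unit rows in $\mathbb R^2$ with inner product $1-\sigma'^2$ as singletons, and let $e_0$ be orthogonal to one of them. Then $\sigma_{\min}=\sigma'$, and each step multiplies the error norm by $1-\sigma'^2$. The direct sum of $\lfloor p'/2\rfloor$ copies satisfies (14), because $\eta\alpha'$ is bounded.

Now let $c_0=1/(144p_0)$, $n_1=\lfloor\beta/2\rfloor\ge\beta/4$, and $n_2=\lceil18\sigma^2/n_1\rceil$. Put

$$p'=\frac p{n_2},\qquad\alpha'=\frac\alpha{n_1},\qquad\sigma'^2=\frac{\sigma^2}{n_1n_2}\le\frac1{18}.$$

Either $n_2=1$ or $n_2\le144\sigma^2/\beta\le p/p_0$, so $p'\ge p_0$. Operations 2 and 3 turn the system just constructed into one with the required parameters. Its rate is given by (14), and

$$\frac{\sigma'^2}{p'(1+\eta\alpha')}=\frac{\sigma^2}{p(n_1+\eta\alpha)}\le\frac{4\sigma^2}{p(\beta+\eta\alpha)} .\qquad∎$$

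## 4. Nearly Orthogonal Examples

Throughout this section, fix $\kappa>1$ and put

$$\varepsilon=\min\Big\{\frac1{20},\frac{\kappa-1}{6(\kappa+1)}\Big\},\qquad m_0=320\,\varepsilon^{-8}.$$

Then $(1+6\varepsilon)/(1-6\varepsilon)\le\kappa$. The positive constants $c_\kappa$ and $C_\kappa$ depend only on $\kappa$. For $0<\mathrm{tol}\le1/4$, let $\mathrm{IT}$ be the least $k$ with $\|e_k\|^2\le\mathrm{tol}\cdot\|e_0\|^2$.

Suppose that $\eta m\ge m_0$ and $m_0\le Q\le m$. Let $N$ be the largest power of two not exceeding $\varepsilon^4\eta m/80$, and let $P$ be the largest even integer not exceeding $\varepsilon^4Q/160$. Then

$$N\ge\frac{\varepsilon^4\eta m}{160}\ge2,\qquad\varepsilon^{-4}\le\frac{\varepsilon^4Q}{320}\le P\le\frac N\eta .$$

Let $A(Q)$ be the matrix of Lemma 2 with $q=\varepsilon$. Its large cluster has at most $m/8$ rows, and its order $m'$ is at most $m/4$. By Lemma 2(c), its initial error gives

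$$\mathrm{IT}\ge\frac{PN\ln\big(1/(2\,\mathrm{tol})\big)}{2\ln(1/\varepsilon)}\ge c_\kappa\,\eta mQ\ln\frac1{\mathrm{tol}} . \tag{15}$$

### 4.1. Quadratically Many Iterations

**Theorem 3.** *Let $\eta\in(0,1]$ and $\eta m\ge m_0$. There are a nonsingular $m\times m$ matrix with unit rows and $\operatorname{cond}(A)\le\kappa$, a partition, and a right-hand side such that Algorithm 1, started at $x_0=0$, has*

$$\mathrm{IT}\ge c_\kappa\,\eta m^2\ln(1/\mathrm{tol})\qquad\text{for all }0<\mathrm{tol}\le1/4 .$$

**Proof.** Take the direct sum of $A(m)$ and the identity matrix of order $m-m'$. Make the new rows singletons and give the new coordinates zero error. These rows are never selected, so (15) applies with $Q=m$. ∎

**Remark 3.** On the same system and partition, Lemma 1 shows that $O(\kappa^2m\ln(1/\mathrm{tol}))$ iterations suffice for MRBK, and for RK and RBK in mean square. By Theorem 1, the same is true for GBK and for BKMS with the weighted rule. For fixed $\eta$, BKMS is thus slower than each of its two ingredients by a factor of order at least $m$.

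### 4.2. The Effect of the Bandwidth

We now let Algorithm 2 choose the partition. The unit square has room for about $\delta^{-2}$ separated centers, but a well-conditioned matrix cannot produce that many.

**Lemma 3.** *If $A$ is square and nonsingular with $\operatorname{cond}(A)\le\kappa$, then Algorithm 2 produces at most $(6+4\kappa^2)\delta^{-4/3}$ clusters.*

**Proof.** Every row has norm at least $\sigma_{\min}(A)$, so

$$\sum_i\mu_i^2\le\frac{\|Aa_I\|^2}{\sigma_{\min}^2(A)\|a_I\|^2}\le\kappa^2 .$$

A weighted mean minimizes the weighted sum of squared distances. By induction, every center is therefore at distance less than $\delta/2$ from some data point. All centers lie in $[0,1]^2$.

Choose one final center from each cluster. The open discs of radius $\delta/2$ around these centers are disjoint, and each contains a data point. The discs whose centers have height at most $\delta^{2/3}$ lie in a rectangle of area $(1+\delta)(\delta^{2/3}+\delta)\le4\delta^{2/3}$. There are at most $(16/\pi)\delta^{-4/3}\le6\delta^{-4/3}$ of them. Every other disc contains a data point with $\mu_i>\delta^{2/3}/2$, so there are at most $4\kappa^2\delta^{-4/3}$ of those. ∎

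**Theorem 4.** *Let $\eta\in(0,1]$, $\eta m\ge m_0$, $2/m\le\delta\le m_0^{-3/4}$, and $0<\mathrm{tol}\le1/4$. Let $\mathrm{IT}_{\max}$ be the largest value of $\mathrm{IT}$ for BKMS with the partition of Algorithm 2, over all nonsingular $m\times m$ matrices with $\operatorname{cond}(A)\le\kappa$ and all right-hand sides. Then*

$$c_\kappa\le\frac{\mathrm{IT}_{\max}}{\eta m\,\min\{m,\delta^{-4/3}\}\,\ln(1/\mathrm{tol})}\le C_\kappa .$$

**Proof.** We have $\Gamma_\tau\le\|A\|^2(1+\eta m)\le2\eta m\|A\|^2$ and $p\le m$. The upper bound now follows from Theorem 1 and Lemma 3.

For the lower bound, let $Q=\min\{m,\delta^{-4/3}\}\ge m_0$, and let $a_1',\dots,a'_{m'}$ be the rows of $A(Q)$. We enlarge this matrix so that mean shift finds its partition and the iterates remain the same.

*Step 1: the matrix.* Put $K=\lceil24\delta P\rceil$. Assign the height $2\delta(1+(j\bmod K))$ to singleton $j$, and the height zero to each row of the large cluster. Denote the height of $a_i'$ by $t_i$. Since $P\le\varepsilon^4\delta^{-4/3}/160$,

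$$2\sum_it_i^2\le8\delta^2K^2P\le16\,\delta^2P+16\cdot576\,\delta^4P^3\le\varepsilon^2 .$$

Hence there are unit vectors $o_0,o_1,\dots,o_{m'}\in\mathbb R^{m'+1}$ such that $o_1,\dots,o_{m'}$ are orthonormal and $\langle o_0,o_i\rangle=\sqrt2\,t_i$. Indeed, the prescribed Gram matrix is within $\varepsilon$ of the identity in spectral norm.

In $\mathbb R^{m'}\oplus\mathbb R^{m'+1}\oplus\mathbb R^{m-2m'-1}$, let $A$ have the following rows:

- the *twins* $(a_i',o_i,0)/\sqrt2$ and $(a_i',-o_i,0)/\sqrt2$, for $1\le i\le m'$;
- the *reference row* $(0,(1+\varepsilon)o_0,0)$;
- the *padding rows*, which form an orthonormal basis of the third summand.

Replacing each pair of twins by its normalized sum and difference is an orthogonal row operation that makes $A$ block diagonal. The blocks are $A(Q)$, a matrix with singular values in $[1-\varepsilon,(1+\varepsilon)^2]$, and an identity matrix. Thus $\operatorname{cond}(A)\le\kappa$.

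The reference row is the unique row of largest norm. Both twins of $a_i'$ have correlation $t_i$ with it, and the padding rows have correlation zero. Therefore $F(i)=(i-1)/(m-1)$, and consecutive abscissas differ by $1/(m-1)<\delta$.

Order the rows as follows. The twins of the large cluster occupy consecutive positions starting at $\lceil m/8\rceil+1$. With $\ell=\lfloor m/(4P)\rfloor\ge\max\{2,m/(8P)\}$, the twins of singleton $j$ occupy positions $\lceil m/2\rceil+j\ell+1$ and $\lceil m/2\rceil+j\ell+2$. The reference row is last, and the padding rows fill the other positions.

*Step 2: the partition.* Divide the data points into groups: all points of height zero, the $P$ pairs coming from singletons, and the point $(1,1)$ of the reference row. Two pairs of equal height are horizontally separated by at least $(K\ell-1)/(m-1)>2\delta$. Distinct heights differ by at least $2\delta$. The convex hulls of the groups are thus at least $2\delta$ apart.

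A center in one of these hulls sees only points of its own group, so it remains in that hull. Different groups are therefore never joined. The two centers of a pair stay within distance $1/(m-1)<\delta$, so each pair is a cluster.

A twin of the large cluster has its abscissa in $[1/8,2/5]$. All data points with abscissa at most $1/2$ have height zero, and $\delta\le1/8$. The data in the window of such a twin are therefore symmetric about it, and its center does not move. Consecutive centers are less than $\delta$ apart, so all these twins lie in one cluster. Any other rows of that cluster are padding rows.

*Step 3: the iterates.* At an error $(e',0,0)$ with $e'\ne0$, both twins of $a_i'$ have residual $-\langle a_i',e'\rangle/\sqrt2$, and all other rows have residual zero. The nonzero cluster residual norms thus agree with those of $A(Q)$ at $e'$. If Algorithm 1 selects $J$ for $A(Q)$, it selects exactly the twins of $J$ for $A$. These twins span

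$$\operatorname{span}\{a_i':i\in J\}\oplus\operatorname{span}\{o_i:i\in J\}\oplus\{0\},$$

so the next error is $(e'-\Pi_Je',0,0)$. Starting from the initial error of Lemma 2, padded with zeros, we obtain (15). ∎

## 5. Conclusions

Within the ranges of Theorem 2, the worst-case rate of BKMS is governed by $p(\beta+\eta\alpha)$. The number of clusters multiplies the size of the largest cluster because one step on a small cluster can undo many steps on a large one. Consequently, the order $m^2$ in the bound of [8] is attained even on nearly orthogonal systems. For the mean shift partition of Algorithm 2, the worst-case cost grows like $\delta^{-4/3}$ as the bandwidth decreases and reaches the order $\eta m^2$ at $\delta=m^{-3/4}$. Dividing each squared cluster residual by $\Gamma_\tau$ removes this slowdown.

Our constants are large and the examples are adversarial, so the results do not conflict with the experiments in [8], which use few clusters. It remains open how Theorem 4 changes for an untruncated kernel or a non-transitive merging rule, and whether a comparable slowdown occurs for random right-hand sides.
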